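# Tight Stability Thresholds for Full-Batch Dynamic Gradient Calibration in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Gradient Calibration (DGC; Lin et al., 2024) corrects the gradient of a replay buffer with a stored vector, and mixes the corrected and uncorrected gradients with weights $\alpha$ and $1-\alpha$. We determine, up to absolute constants, which weights are safe over a long stream. We study DGC with full-batch gradients, a reservoir of $M$ examples, and tasks of a common size at least $M$, each trained to convergence. The losses are smooth and strongly convex with condition number $\kappa$, and have bounded gradients at the origin. Plain replay ($\alpha=0$) and pure calibration ($\alpha=1$) are always stable, but their mixture is not. Its worst-case mean squared error, over all dimensions and horizons, is infinite when

$$\alpha\gtrsim\max\{\sqrt M/\kappa,\ (M/\kappa)^{3/2}\}\qquad\text{and}\qquad 1-\alpha\gtrsim\sqrt{M/\kappa}.$$

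If either inequality fails by a sufficient constant factor, the normalized error is at most 12. The unstable stream repeats a single quadratic task, with one example perturbed once. In the narrower range $M/\kappa\lesssim\alpha\le1/2$, we also prove divergence with probability at least 0.99 for ridge regression in a fixed dimension.

## 1. Introduction

In *continual learning (CL)*, a model is trained on a sequence of tasks and can store only a small part of the data it has seen. Experience Replay (ER) keeps a reservoir sample of the past and trains on it together with the current task (Vitter, 1985; Chaudhry et al., 2019). A small buffer gives an inaccurate estimate of the historical gradient, so it is natural to try to correct this estimate.

Lin et al. (2024) proposed such a correction, DGC, modeled on the variance reduction method SVRG (Johnson & Zhang, 2013). DGC records the gradient of each task before its data are discarded. It then uses the buffer to carry this record along as the parameter moves. In practice, the calibrated gradient is mixed with the ER gradient using a weight $\alpha$.

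The role of this weight is not well understood. The convergence analysis of Lin et al. takes $\alpha=1$ and concerns one task at a time. Their main experiments take $\alpha=10^{-3}$, and they suggest relating $\alpha$ to the inverse of the smoothness constant.

### 1.1 Our Main Ideas and Contributions

The calibration vector is never recomputed from the full history. An error in it displaces the parameter, and a displaced parameter enlarges the error made at the next change of the buffer. This feedback leads to our question:

*How much weight can be given to the calibrated gradient before its errors begin to amplify themselves?*

We answer it for full-batch DGC trained to convergence, on the smooth strongly convex streams of Section 2. The answer depends on a single number,

$$\Lambda\triangleq\min\Big\{\alpha^2\lambda^2\min\{\lambda,M\},\ \ (1-\alpha)^2\lambda\Big\},\qquad \lambda\triangleq\kappa/M. \tag{1}$$

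- First, if $\Lambda$ is below an absolute constant, the mean squared error is bounded uniformly over streams, dimensions and times (Theorem 3.3).
- Second, if $\Lambda$ is above another absolute constant, the mean squared error can grow polynomially with the number of tasks (Theorem 3.4). This is our main construction. It lives in $\ell^2$, and every finite part of it can be realized in finite dimension.
- Finally, for $M/\kappa\lesssim\alpha\le1/2$, the iterates themselves diverge with probability at least 0.99 on a ridge regression stream of fixed dimension (Theorem 4.1).

For a buffer of constant size, the first threshold is $\alpha\asymp1/\kappa$, which supports the scaling suggested by Lin et al. As the buffer grows, this threshold increases like $M^{1/2}$ until $M\asymp\sqrt\kappa$, and like $M^{3/2}$ afterwards. All weights are safe only when $M\gtrsim\kappa$.

### 1.2 Related Work

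The closest work is Lin et al. (2024). The recursion in DGC resembles SARAH (Nguyen et al., 2017). Weighted combinations of corrected and uncorrected gradients appear in STORM (Cutkosky & Orabona, 2019) and $\alpha$-SVRG (Yin et al., 2025). Mavrothalassitis et al. (2024) analyze variance reduction for a growing finite sum. These methods can draw fresh samples from the whole objective, whereas DGC must reuse its buffer.

Chen et al. (2022) prove memory lower bounds for continual PAC learning. Mahdaviyeh et al. (2025) show that replay can increase forgetting in linear regression, and Peng et al. (2026) give recovery guarantees for replay and regularization methods. We know of no earlier stability threshold or divergence example for calibrated replay.

We borrow several ideas. Growth produced by mixing two harmless rules is familiar from rebalanced portfolios (Cover, 1991) and Parrondo's paradox (Harmer & Abbott, 1999). Our upper bound adapts the "be the leader" argument (Kalai & Vempala, 2005). The weighted network of subsets in our lower bound is adapted from learning graphs in quantum query complexity (Belovs, 2012; Belovs & Lee, 2011). We certify its instability with an indefinite quadratic form, in the manner of Chetaev's theorem (see Khalil, 2002).

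## 2. Preliminaries

### 2.1 Continual Learning Model

The parameter $\theta$ lies in $\mathbb R^d$ or $\ell^2$, and we identify an example with its loss $\ell(\theta)$. A *stream* is a fixed sequence of tasks $\mathcal T_1,\mathcal T_2,\dots$, each with $n\ge M$ examples. Every loss is $\gamma$-strongly convex and $L$-smooth, and satisfies $\|\nabla\ell(0)\|\le G$.

Let $\kappa=L/\gamma$. After rescaling, we assume throughout that

$$\gamma=G=1,\qquad L=\kappa.$$

Squared distances are thus measured in units of $G^2/\gamma^2$.

Let $f_t$ be the average loss of $\mathcal T_t$. The target at time $t$ is $\theta_t^*=\arg\min\sum_{s\le t}f_s$, which satisfies $\|\theta_t^*\|\le1$.

The buffer is maintained by reservoir sampling. It stores the first $M$ examples. For $i>M$, the $i$-th example overwrites a uniformly chosen slot with probability $M/i$. We write $\hat f_t$ for the average loss of the buffer available during task $t$. We write $\mathbb E_t$ for expectation over the buffer update that follows task $t$, given the past.

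### 2.2 Dynamic Gradient Calibration

DGC keeps a snapshot $\tilde\theta$ and a vector $\Gamma'$, which is initially zero. With full-batch gradients, its descent direction during task $t$ is (Lin et al., 2024, Sections 3.2–3.3)

$$v(\theta)=\frac1t\nabla f_t(\theta)+\frac{t-1}{t}\Big[\alpha\big(\nabla\hat f_t(\theta)-\nabla\hat f_t(\tilde\theta)+\Gamma'\big)+(1-\alpha)\nabla\hat f_t(\theta)\Big],$$

where $\alpha\in[0,1]$. Whenever the snapshot moves from $\tilde\theta$ to $\theta$, DGC adds $\nabla\hat f_t(\theta)-\nabla\hat f_t(\tilde\theta)$ to $\Gamma'$. The buffer terms are absent for $t=1$.

At the end of the task, the snapshot is the output $\theta_t$. DGC then sets

$$\Gamma'\leftarrow\frac1t\big((t-1)\Gamma'+\nabla f_t(\theta_t)\big)$$

and updates the buffer.

Except in Remark 3.6, each task is trained to convergence, meaning that $v(\theta_t)=0$. The reservoir is the only source of randomness.

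## 3. Our Stability Thresholds

In Section 3.1, we rewrite DGC as a recursion across tasks. Section 3.2 gives the stable range, and Section 3.3 shows that this range can be enlarged only by constant factors. We abbreviate $\delta=1-\alpha$.

### 3.1 DGC Revisited

The difference $\Gamma'-\nabla\hat f_t(\tilde\theta)$ stays constant during task $t$. Let $z_{t-1}$ be $t-1$ times this difference, and let $S_t=t\hat f_{t+1}$. With $z_0=0$ and $S_0=0$, the rules of Section 2.2 become

$$\theta_t=\arg\min\Phi_t,\qquad \Phi_t\triangleq S_{t-1}+f_t+\alpha\langle z_{t-1},\cdot\rangle, \tag{2}$$

$$z_t=z_{t-1}-\xi_t,\qquad \xi_t\triangleq\nabla(S_t-S_{t-1}-f_t)(\theta_t). \tag{3}$$

**Lemma 3.1.** *We have $\mathbb E_tS_t=S_{t-1}+f_t$. In particular, $(z_t)$ is a martingale.*

The offset $z_t$ therefore has mean zero. Stability depends on how fast its variance grows.

**Remark 3.2.** Training converges to the minimizer of $\Phi_t$, which need not be $\theta_t^*$. For example, let $M=1$, let $\mathcal T_1=\{\theta^2/2,\ 3\theta^2/2\}$, and let $\mathcal T_2$ consist of two copies of $(\theta-1)^2/2$. For every $\alpha$ we get $z_1=0$ and $\theta_2\in\{1/2,1/4\}$, whereas $\theta_2^*=1/3$. Thus the convergence to the joint optimum stated in Theorem 3.3 of Lin et al. does not follow from smoothness and strong convexity of the losses. We ask for the weaker property of bounded error.

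To see informally why mixing matters, consider scalar quadratics minimized at zero. For large $t$, a change of the buffer's curvature from $h$ to $h'$ multiplies the iterate by about $\alpha+\delta h/h'$. A change followed by its reversal multiplies it by

$$\Big(\alpha+\delta\frac h{h'}\Big)\Big(\alpha+\delta\frac{h'}h\Big)=1+\alpha\delta\,\frac{(h-h')^2}{hh'}.$$

This factor equals one at both endpoints and exceeds one in between. It competes with the contraction supplied by new tasks.

### 3.2 The Stable Range

**Theorem 3.3.** *If $\Lambda\le10^{-6}$ or $(1-\alpha)^2\lambda\le1/16$, then for every stream and every $t$, the iterates (2)–(3) satisfy*

$$\mathbb E\|\theta_t-\theta_t^*\|^2\le12.$$

In particular, $\alpha=0$ and $\alpha=1$ are stable for every buffer size, and $M\ge16\kappa$ makes every weight stable. All omitted proofs are in the appendix.

### 3.3 The Unstable Range

**Theorem 3.4.** *For every $p>0$ there is a constant $C_p$, depending only on $p$, with the following property. If $\Lambda\ge C_p$, there is a stream of quadratic losses on $\ell^2$ for which the iterates (2)–(3) satisfy*

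$$\mathbb E\|\theta_t-\theta_t^*\|^2\ge t^p\qquad\text{for all sufficiently large }t.$$

*All its tasks are identical, except for a linear term added to one example of one task. For every $T$, its iterates and targets up to time $T$ are reproduced by a finite-dimensional stream.*

The construction has three steps.

1. When an example enters the buffer, its gradient writes an error into coordinates reserved for that example.
2. The example holds these coordinates nearly fixed while it stays. When it leaves, a fraction $1-\alpha$ of the error remains.
3. Each released coordinate drives a new copy of the same mechanism.

To reach the smallest possible $\alpha$, an incoming example must have a very large gradient, although it comes from the same task as the stored examples. We arrange this with a network indexed by sets of at most $k$ examples. The parameter is forced to spread over the subsets of the current buffer, which multiplies the loss of an unseen example by order $k$. The depth $k$ can be of order $\min\{\lambda,M\}$, and this accounts for that factor in (1).

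**Corollary 3.5.** *Let $\mathcal E(\alpha,M,\kappa)$ be the supremum of $\mathbb E\|\theta_t-\theta_t^*\|^2$ over all finite-dimensional streams and all $t$. Then $\mathcal E\le12$ if $\Lambda\le10^{-6}$, and $\mathcal E=\infty$ if $\Lambda\ge C_1$.*

**Remark 3.6.** The growth on $\ell^2$ in Theorem 3.4 does not require exact minimization. It also occurs if DGC starts at zero and takes a fixed positive number of full-batch steps per task, of fixed size $\eta\in(0,1/\kappa]$. The time of the perturbation then depends on $\eta$.

## 4. Divergence on Ridge Regression

Theorem 3.4 concerns a second moment, and its finite-dimensional versions have dimension growing with $T$. In a smaller range of weights we can remove both restrictions.

**Theorem 4.1.** *There is an absolute constant $d$ such that the following holds whenever $2dM/\kappa\le\alpha\le1/2$. There is a stream in $\mathbb R^d$, with losses of the form $\frac12\|\theta\|^2+\frac12(\langle x,\theta\rangle-y)^2$, for which the iterates (2)–(3) satisfy*

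$$\Pr\big[\,\|\theta_t-\theta_t^*\|\ge t\ \text{ for all sufficiently large }t\,\big]\ge0.99.$$

*All tasks have the same features, and only one response in the whole stream is nonzero.*

The value of $d$ given by our proof is very large. We have not tried to optimize any constant.

## 5. Conclusion

We have determined, up to constants, the weights for which full-batch DGC has bounded worst-case mean squared error on smooth strongly convex streams. When $M\ll\kappa$, weights near either endpoint are safe and those in the middle are not. Our examples use long streams, so they make no prediction about experiments with a few tasks. The thresholds in a prescribed dimension remain open. So does the question of whether pathwise divergence occurs throughout the unstable range.

## A. Omitted Proofs

Up to any fixed time the reservoir has finitely many outcomes, so all expectations below are finite.

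### A.1 The Reservoir Update

Write $S_t=O_t+I_t$, where $O_t$ collects the surviving old losses and $I_t$ the newly stored ones. Each stored loss has weight $t/M$. For a random vector $X$, let $\operatorname{Var}_tX=\mathbb E_t\|X-\mathbb E_tX\|^2$. The next lemma contains Lemma 3.1.

**Lemma A.1.** *We have $\mathbb E_tO_t=S_{t-1}$ and $\mathbb E_tI_t=f_t$. For any $\theta$ determined before the update,*

$$\operatorname{Var}_t\nabla O_t(\theta)\le\frac{2(t-1)}M\operatorname*{avg}_{\ell\in\text{buffer}}\|\nabla\ell(\theta)\|^2,\qquad \operatorname{Var}_t\nabla I_t(\theta)\le\frac{2t}M\operatorname*{avg}_{\ell\in\mathcal T_t}\|\nabla\ell(\theta)\|^2.$$

*Proof.* For $t=1$ we have $O_1=0$. For $t\ge2$, an old slot survives example $i$ with probability $1-1/i$. Two slots both survive it with probability $1-2/i\le(1-1/i)^2$. Over the whole task, the survival indicators therefore have mean $(t-1)/t$ and a common nonpositive covariance.

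The set of new examples stored is independent of the past. It is distributed as the intersection of $\mathcal T_t$ with a uniform $M$-subset of all $nt$ examples. Its indicators have mean $M/(nt)$ and a common nonpositive covariance. These facts give both expectations.

Indicators $\iota_i$ with variance $s$ and common covariance $c\in[-s,0]$ satisfy

$$\operatorname{Var}\sum_i\iota_iv_i=(s-c)\sum_i\|v_i\|^2+c\Big\|\sum_iv_i\Big\|^2\le2s\sum_i\|v_i\|^2.$$

Apply this with $s=(t-1)/t^2$ and with $s\le M/(nt)$. ∎

### A.2 Proof of Theorem 3.3

Adding constants, we may assume $\ell(0)=1$ for every loss. Then

$$\ell(\theta)\ge1-\|\theta\|+\tfrac12\|\theta\|^2\ge\tfrac14\|\theta\|^2.$$

Since $\ell\ge0$, smoothness gives $\|\nabla\ell\|^2\le2\kappa\ell$. By Lemma A.1,

$$\operatorname{Var}_t\nabla O_t(\theta)\le4\lambda S_{t-1}(\theta),\qquad\operatorname{Var}_t\nabla I_t(\theta)\le4\lambda tf_t(\theta). \tag{4}$$

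Let $\Psi_t=S_t+\alpha\langle z_t,\cdot\rangle$. Then $\Phi_t=\Psi_{t-1}+f_t=\mathbb E_t\Psi_t$. Both $\Phi_t$ and $\Psi_t$ are $t$-strongly convex and equal $t$ at the origin.

It suffices to prove $\mathbb E\|\theta_t\|^2\le6$, since $(\sqrt6+1)^2<12$.

**Case 1: $\delta^2\lambda\le1/16$.** Put $J_t=t-\min\Psi_t$ and $\tilde J_t=t-\min\Phi_t$. Then

$$\tfrac t2\|\theta_t\|^2\le\tilde J_t\le J_{t-1}+1-f_t(\theta_t). \tag{5}$$

For a convex function $h$, let $D_h=h(0)-h(\theta_t)+\langle\nabla h(\theta_t),\theta_t\rangle\ge0$. Smoothness and convexity give $\|\nabla\ell(\theta_t)-\nabla\ell(0)\|^2\le2\kappa D_\ell$, and hence $\|\nabla\ell(\theta_t)\|^2\le2+4\kappa D_\ell$. Also $D_{S_{t-1}}\le D_{\Phi_t}=\tilde J_t$.

Lemma A.1 and $1/M\le\lambda$ now yield $\operatorname{Var}_t\nabla O_t(\theta_t)\le4\lambda t+8\lambda\tilde J_t$. Together with (4),

$$\mathbb E_t\|\xi_t\|^2\le8\lambda t+16\lambda\tilde J_t+8\lambda tf_t(\theta_t).$$

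By (2)–(3), $\nabla\Psi_t(\theta_t)=\delta\xi_t$. Thus $\min\Psi_t\ge\Psi_t(\theta_t)-\delta^2\|\xi_t\|^2/(2t)$. Taking expectations and using (5),

$$\mathbb E_tJ_t\le\Big(1+\frac1{2t}\Big)\tilde J_t+\frac14+\frac14f_t(\theta_t)\le\Big(1+\frac1{2t}\Big)(J_{t-1}+1)+\frac14.$$

Since $J_0=0$, induction gives $\mathbb EJ_t\le3t$. Then (5) gives $\mathbb E\|\theta_t\|^2\le6$.

**The remaining cases.** We may now assume $\lambda>1/16$ and $\alpha^2\lambda^2\min\{\lambda,M\}\le10^{-6}$. Let $w_t=\alpha\|z_{t-1}\|/t$. Strong convexity gives $\|\theta_t\|\le\|\nabla\Phi_t(0)\|/t\le1+w_t$, so it suffices to prove $\mathbb Ew_t^2\le1$.

We have $w_1=0$. Assume that $\mathbb Ew_t^2\le1$ for $t\le T$. We will show that

$$\mathcal V\triangleq\sum_{t\le T}\frac{\alpha^2\,\mathbb E\|\xi_t\|^2}t\le T. \tag{6}$$

Orthogonality of martingale increments then gives $\alpha^2\mathbb E\|z_T\|^2\le T\mathcal V\le T^2$, which completes the induction.

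**Case 2: $\alpha^2\lambda^2M\le10^{-6}$.** Every loss satisfies $\|\nabla\ell(\theta_t)\|\le\kappa(2+w_t)$. Lemma A.1 gives

$$\mathbb E\|\xi_t\|^2\le\frac{8t\kappa^2}M\,\mathbb E(2+w_t)^2\le72\lambda^2Mt,$$

and (6) follows.

**Case 3: $\alpha^2\lambda^3\le10^{-6}$.** We bound $\min\Psi_t$ from below by keeping only a small fraction of each newly stored loss. Let $\beta=1/(48\lambda)<1$ and

$$\ell^\beta=\beta\ell+\tfrac{1-\beta}4\|\cdot\|^2.$$

This function is $\frac12$-strongly convex, and $\frac14\|\cdot\|^2\le\ell^\beta\le\ell$. Define $f_t^\beta$ and $I_t^\beta$ by replacing $\ell$ with $\ell^\beta$, and put

$$\Psi_t^\beta=O_t+I_t^\beta+\alpha\langle z_t,\cdot\rangle\le\Psi_t.$$

The function $\Psi_t^\beta$ is $\frac t2$-strongly convex, and its conditional mean is $\Psi_{t-1}+f_t^\beta$. Let $u$ minimize this mean.

The minimum of the mean is at least $\min\Psi_{t-1}+\beta f_t(u)$. Since $\Psi_{t-1}+f_t^\beta\ge(1-\beta)\Psi_{t-1}+\beta\Phi_t$, it is also at least $\min\Psi_{t-1}+\beta f_t(\theta_t)$. Therefore

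$$\mathbb E_t\Psi_t^\beta(u)\ge\min\Psi_{t-1}+\tfrac\beta2\big(f_t(u)+f_t(\theta_t)\big). \tag{7}$$

Next let $X=S_{t-1}(u)+f_t^\beta(u)\ge t\|u\|^2/4$. Comparing $u$ with the origin gives

$$X\le t+tw_t\|u\|\le t+2tw_t^2+X/2.$$

The same argument applies to $\theta_t$, with $f_t$ in place of $f_t^\beta$. Hence

$$S_{t-1}(u),\ S_{t-1}(\theta_t)\le4t(1+w_t^2),\qquad\|u\|^2\le16(1+w_t^2). \tag{8}$$

The vector $\nabla\Psi_t^\beta(u)$ has conditional mean zero. It is therefore the sum of $-\alpha\xi_t$ and the centered versions of $\nabla O_t(u)$ and $\nabla I_t^\beta(u)$. We have $\|\nabla\ell^\beta(u)\|^2\le4\kappa\beta^2\ell(u)+\|u\|^2/2$, so Lemma A.1 gives

$$\mathbb E_t\|\nabla\Psi_t^\beta(u)\|^2\le3\Big[4\lambda S_{t-1}(u)+8\lambda\beta^2tf_t(u)+\frac tM\|u\|^2+\alpha^2\mathbb E_t\|\xi_t\|^2\Big].$$

Now use $\min\Psi_t\ge\Psi_t^\beta(u)-\|\nabla\Psi_t^\beta(u)\|^2/t$ together with (7) and (8). The terms in $f_t(u)$ cancel because $24\lambda\beta^2=\beta/2$. We obtain

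$$\mathbb E_t\min\Psi_t\ge\min\Psi_{t-1}+\frac{f_t(\theta_t)}{96\lambda}-96\lambda(1+w_t^2)-\frac{3\alpha^2}t\mathbb E_t\|\xi_t\|^2.$$

Let $\mathcal F=\sum_{t\le T}\mathbb Ef_t(\theta_t)$. Summing and using $\min\Psi_T\le T\le16\lambda T$ gives

$$\mathcal F\le96\lambda\,(208\lambda T+3\mathcal V).$$

On the other hand, (4) and (8) give $\mathcal V\le8\alpha^2\lambda(8T+\mathcal F)$. Since $\lambda>1/16$, these combine to

$$\mathcal V\le176128\,\alpha^2\lambda^3T+2304\,\alpha^2\lambda^2\mathcal V\le0.18\,T+0.04\,\mathcal V.$$

This proves (6). ∎

### A.3 Quadratic Streams

Both constructions have $\kappa\ge2$ and use losses

$$\ell_x(\theta)=\tfrac12\|\theta\|^2+\tfrac M2\langle\theta,B_x\theta\rangle,\qquad0\preceq B_x\preceq\tfrac\lambda2I. \tag{9}$$

These satisfy the assumptions of Section 2.1. Suppose that the current task and the buffer contain only such losses.

Let $\mathbb E_x$ denote averaging over the examples of the task, and let $\sum_j$ denote summation over the buffer. The Hessian of the task is $H=I+M\mathbb E_xB_x$. The Hessian of the buffer after task $t$ is $A_t=I+\sum_jB_j$. Put

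$$\bar A_t=\frac{(t-1)A_{t-1}+H}t,\qquad Y_t=-\alpha z_t.$$

Then (2)–(3) read

$$\theta_t=\tfrac1t\bar A_t^{-1}Y_{t-1},\qquad Y_t=Y_{t-1}+\alpha(A_t-\bar A_t)\bar A_t^{-1}Y_{t-1}. \tag{10}$$

In particular, $\|\theta_t\|\ge\|Y_{t-1}\|/(\kappa t)$.

When studying a single step, we write

$$Y=Y_{t-1},\qquad A=A_{t-1},\qquad\Theta=A^{-1}Y,\qquad\Delta_{jx}=\alpha(B_x-B_j)\Theta,$$

where $j$ ranges over the buffer before the update.

**Lemma A.2.** *The following hold, with implied constants depending only on $M$ and $\kappa$.*

1. *With probability $1-M/t+O(t^{-2})$, no slot is overwritten. In that case $Y_t=Y-\frac1t\sum_j\mathbb E_x\Delta_{jx}+O(\|Y\|/t^2)$.*
2. *With probability $M/t+O(t^{-2})$, exactly one stored example $j$ is replaced by a new example $x$. In that case $j$ and $x$ are independent and uniform, and $Y_t=Y+\Delta_{jx}+O(\|Y\|/t)$.*
3. *The map $Y\mapsto Y_t$ and its inverse always have norm at most $1+\kappa$. The inverse of $Y\mapsto Y+\Delta_{jx}$ has norm at most $1+\alpha\|B_x-B_j\|$.*

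*Proof.* The number of overwritten slots has mean $M/t$ and second factorial moment at most $M^2/t^2$. This gives the probabilities. Uniformity follows from the proof of Lemma A.1 and the symmetry of the slots.

The expansions follow from (10), from $\bar A_t=A+(H-A)/t$, and from $H-A=\sum_j\mathbb E_x(B_x-B_j)$.

For the last part, let $A',A''\succeq I$. The inverse of $I+\alpha(A''-A')A'^{-1}$ is $I-\alpha(A''-A')(\delta A'+\alpha A'')^{-1}$. Both operators have norm at most $1+\alpha\|A''-A'\|$. ∎

### A.4 Proof of Theorem 3.4

We first give the construction and two key lemmas.

**Parameters.** Set

$$b=\frac\lambda{16},\qquad k=\Big\lfloor\min\Big\{\frac{M+1}2,\ \frac b{72},\ \alpha^{-2/3}\Big\}\Big\rfloor,\qquad a=\min\Big\{b,\ \frac{72}{\alpha\sqrt k}\Big\},\qquad g=\alpha^2abk.$$

Since $\lambda\ge\Lambda$, we have $k\ge1$ for large $\Lambda$. Moreover,

$$72k\le a\le b,\qquad\alpha^2a^2k\le72^2. \tag{11}$$

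We claim that $\delta^2b$ and $\delta^2g$ tend to infinity with $\Lambda$, uniformly in $\alpha,M,\kappa$. Indeed, $\delta^2b\ge\Lambda/16$. If $\alpha>1/2$, then $g\ge18b$, which proves the claim in that case.

If $\alpha\le1/2$, then $\delta^2\ge1/4$, and $g=\min\{s^2,72s\}$ for $s=\alpha b\sqrt k$. Up to an absolute constant, $s^2$ is at least

$$\min\big\{\alpha^2\lambda^2\min\{\lambda,M\},\ (\alpha^2\lambda^3)^{2/3}\big\}\ge\Lambda^{2/3}.$$

This proves the claim.

**The network.** Let $N\ge M$ be an integer to be chosen later. The vertices of the network are the sets $R\subseteq[N]$ with $|R|\le k$. For $|R|<k$ and $x\notin R$, an edge $(R,x)$ with *label* $x$ joins $R$ to $R\cup\{x\}$. The vertex $\emptyset$ is the *root*, and all other vertices are *inner*.

Put $\mu_0=\nu_0=1$. For $1\le i\le k$, put

$$\mu_i=\frac1{\sqrt{ik}},\qquad\nu_i=\frac{\mu_i}{\binom Mi},\qquad\rho_i=\sqrt{\frac{\nu_i}{\nu_{i-1}}},\qquad\text{so that}\quad\rho_i^2=\frac{\mu_i}{\mu_{i-1}}\cdot\frac i{M-i+1}.$$

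Since $2k\le M+1$, we have

$$\rho_i\le1,\qquad M\rho_i^2\le2k,\qquad M\rho_1^2\le1,\qquad M\rho_{i+1}^2\ge k/3\ \text{ for }\lfloor k/2\rfloor\le i<k. \tag{12}$$

For the last bound, $M\rho_{i+1}^2\ge\sqrt{i(i+1)}$ when $i\ge1$, and $M\rho_1^2=1$ when $k=1$.

**The losses.** Form an infinite tree of copies of the network. There is one top copy, and every edge of every copy has its own child copy. The root of a child inherits the label of its parent edge. The top root has no label. The parameter space is $\ell^2$ over the vertices of all copies.

For $x\in[N]$, define two maps from the parameter space to $\ell^2$ over the edges labeled $x$. On an edge $(R,x)$ of any copy,

$$(D_x\theta)(R,x)=\theta(R\cup\{x\})-\rho_{|R|+1}\theta(R),$$

and $(Q_x\theta)(R,x)$ is the value of $\theta$ at the root of that edge's child.

Edges with the same label are disjoint, so $\|D_x\|^2\le2$. The operator $Q_x^*Q_x$ projects onto the roots labeled $x$. Also $Q_xQ_x^*=I$, and $Q_xQ_j^*=0$ for $j\ne x$.

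Define the self-adjoint operator $B_x$ by

$$\langle\theta,B_x\theta\rangle=a\|D_x\theta\|^2+\big\|\sqrt a\,D_x\theta+\sqrt b\,Q_x\theta\big\|^2. \tag{13}$$

Then $\|B_x\|\le6a+2b\le\lambda/2$ and $B_x\succeq\frac b2Q_x^*Q_x$. The repeated task consists of the $N$ losses (9).

Below, $o(1)$ denotes a quantity that tends to zero as $N\to\infty$ with the other parameters fixed, uniformly over vectors and buffers. Define the seminorm

$$|\theta|_*^2=\sum_{\text{copies}}\ \sum_{|R|<k}M\rho_{|R|+1}^2\,\theta(R)^2\le2k\|\theta\|^2.$$

A given vertex contains a uniform label $x$ with probability at most $k/N$. A given root has label $x$ with probability at most $1/N$. Expanding the square and applying Cauchy–Schwarz to the cross term therefore gives

$$M\,\mathbb E_x\|D_x\theta\|^2=|\theta|_*^2+o(1)\|\theta\|^2,\qquad\mathbb E_x\|Q_x\theta\|^2\le\|\theta\|^2/N. \tag{14}$$

**The state.** Suppose that the buffer holds a set $\mathcal M$ of $M$ distinct labels. Call a root *pinned* if its label is in $\mathcal M$, and *free* otherwise.

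Let $F$, $P$ and $U$ be the squared norms of $Y$ on the free roots, the pinned roots and the inner vertices, respectively. Put

$$X=U+2P/b,\qquad V=\langle\Theta,A\Theta\rangle.$$

The first lemma shows that an error on the free roots gives unseen examples a large loss.

**Lemma A.3.** *We have $\|\Theta\|^2\le V\le F+X$ and $|\Theta|_*^2\ge k(F/432-2X)$.*

*Proof.* We have $A\succeq I+\frac b2\sum_jQ_j^*Q_j$. Inverting this inequality proves the first claim. It also gives $\|A^{-1}(Y-Y_{\rm free})\|^2\le X$, where $Y_{\rm free}$ is the restriction of $Y$ to the free roots. Hence

$$|\Theta|_*^2\ge\tfrac12|A^{-1}Y_{\rm free}|_*^2-2kX.$$

Cut the tree of copies above every free root. Each piece contains exactly one free root, and $A$ is block diagonal with respect to the pieces. It therefore suffices to prove $|\phi|_*^2\ge k/216$ for $\phi=A^{-1}e_r$, where $e_r$ is the unit vector at a free root $r$. We work in the copy whose root is $r$.

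Let $\psi(R)=\sqrt{\nu_{|R|}}$ on the vertices $R\subseteq\mathcal M$ of this copy, and let $\psi=0$ everywhere else. For $j\in\mathcal M$ we have $D_j\psi=0$ and $Q_j\psi=0$. Thus $A\psi=\psi$, and so $\langle\psi,\phi\rangle=\psi(r)=1$.

Let $m_i$ be the average of $\phi(R)/\sqrt{\nu_i}$ over the $i$-subsets $R$ of $\mathcal M$. The last identity says that $\sum_{i=0}^k\mu_im_i=1$. Since $\sum_i\mu_i\le3$, some $m_i$ is at least $1/3$.

There are $i\binom Mi$ edges between the $(i-1)$-subsets and the $i$-subsets of $\mathcal M$. Let $\epsilon_i$ be the sum of $(D_j\phi)(R,j)^2$ over these edges. The difference $m_i-m_{i-1}$ is the average of $(D_j\phi)(R,j)/\sqrt{\nu_i}$ over the same edges. By Jensen's inequality,

$$(m_i-m_{i-1})^2\le\frac{\epsilon_i}{i\mu_i}.$$

Also $a\sum_i\epsilon_i\le\langle\phi,A\phi\rangle\le1$ and $\sum_{i=1}^k1/(i\mu_i)\le2k$. Cauchy–Schwarz and (11) give

$$\sum_{i=1}^k|m_i-m_{i-1}|\le\sqrt{2k/a}\le1/6.$$

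Thus every $m_i$ is at least $1/6$, and $\sum_{|R|=i}\phi(R)^2\ge\mu_im_i^2\ge1/(36k)$. The last bound in (12) applies to at least $k/2$ levels. Therefore

$$|\phi|_*^2\ge\frac k2\cdot\frac k3\cdot\frac1{36k}=\frac k{216}.\qquad∎$$

Now consider a quadratic form $Z=\langle Y,W_{\mathcal M}Y\rangle$, where $W_{\mathcal M}$ is self-adjoint, depends on the buffer, and has norm at most an absolute constant. We *kill* the process if an inserted label was already in the buffer, or if two or more slots are overwritten in one update. From then on we set $W=0$.

While the process is alive, Lemma A.2 gives

$$\mathbb E_tZ_t=Z_{t-1}+\frac1t\mathcal LZ+O\Big(\frac{\|Y\|^2}{t^2}\Big), \tag{15}$$

where

$$\mathcal LZ=\sum_j\mathbb E_x\Big[\langle\Delta,W_{\mathcal M}\Delta\rangle+\big\langle Y+\Delta,\ (W_{\mathcal M'}-W_{\mathcal M})(Y+\Delta)\big\rangle\Big].$$

Here $\Delta=\Delta_{jx}$, and $\mathcal M'$ is the buffer after $x$ replaces $j$.

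**Lemma A.4.** *There is an absolute constant $C$ such that, up to additive errors $o(1)\|Y\|^2$,*

$$\mathcal LU\le CV,\qquad\mathcal L(F+P)\ge g\Big(\frac F{864}-X\Big)-CV,\qquad\mathcal LF\ge\frac{\delta^2}2P-CV.$$

*Proof.* The event $x\in\mathcal M$ has probability $M/N$, so it contributes only $o(1)\|Y\|^2$. We may therefore compute as if $x\notin\mathcal M$.

By (13), $B_x\Theta=D_x^*\pi_x+Q_x^*\chi_x$, where

$$\pi_x=2aD_x\Theta+\sqrt{ab}\,Q_x\Theta,\qquad\chi_x=\sqrt{ab}\,D_x\Theta+b\,Q_x\Theta.$$

The same formula gives $\|\pi_x\|^2\le2a\langle\Theta,B_x\Theta\rangle$. Split the jump as

$$\Delta=\Delta^\circ+\alpha Q_x^*\chi_x-\alpha Q_j^*\chi_j,\qquad\Delta^\circ=\alpha(D_x^*\pi_x-D_j^*\pi_j).$$

We have $\sum_j\langle\Theta,B_j\Theta\rangle\le V$. By (14), for large $N$,

$$M\,\mathbb E_x\langle\Theta,B_x\Theta\rangle=2a|\Theta|_*^2+o(1)\|\Theta\|^2\le5akV.$$

Using $\|D_x\|^2\le2$ and (11), we obtain

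$$\sum_j\mathbb E_x\|\Delta^\circ\|^2\le8\alpha^2a(5ak+1)V\le48\cdot72^2\,V. \tag{16}$$

*Inner vertices.* The set of inner vertices does not depend on the buffer, and $\Delta=\Delta^\circ$ on it. Thus (16) bounds $\mathcal LU$.

*All roots.* The set of all roots is also fixed, so $\mathcal L(F+P)\ge\sum_j\mathbb E_x\|Q_x\Delta\|^2$. Since $Q_x\Delta=\alpha\chi_x+Q_x\Delta^\circ$,

$$\|Q_x\Delta\|^2\ge\tfrac12\alpha^2\|\chi_x\|^2-\|\Delta^\circ\|^2.$$

By (14), $M\mathbb E_x\|\chi_x\|^2=ab|\Theta|_*^2+o(1)\|Y\|^2$. Lemma A.3 and (16) now give the second inequality.

*Free roots.* A replacement frees the roots labeled $j$ and pins those labeled $x$. The latter were free before the replacement. Hence

$$\mathcal LF\ge\sum_j\mathbb E_x\Big[\|Q_j(Y+\Delta)\|^2+\|Q_x\Delta\|^2-\|Q_x(Y+\Delta)\|^2\Big].$$

The last two terms sum to $-\|Q_xY\|^2-2\langle Q_xY,Q_x\Delta\rangle$. By (14) and Cauchy–Schwarz, they contribute $o(1)\|Y\|^2$.

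Let $h=\Theta+\sum_{i\in\mathcal M}D_i^*\pi_i$. Applying $Q_j$ to $Y=A\Theta$ gives $Q_jY=\chi_j+Q_jh$. Therefore

$$Q_j(Y+\Delta)=\delta\,Q_jY+\alpha Q_jh+Q_j\Delta^\circ. \tag{17}$$

At the root of any copy, $\sum_iD_i^*\pi_i$ equals $-\rho_1\sum_i\pi_i(\emptyset,i)$. By Cauchy–Schwarz and (12),

$$\sum_j\|Q_jh\|^2\le2\|\Theta\|^2+2M\rho_1^2\sum_{i\in\mathcal M}\|\pi_i\|^2\le(2+4a)V.$$

By (11), $\alpha^2(2+4a)$ is at most an absolute constant. Finally, $\sum_j\|Q_jY\|^2=P$. Applying $\|u+v\|^2\ge\frac12\|u\|^2-\|v\|^2$ to (17), and using (16), proves the third inequality. ∎

**Proof of Theorem 3.4.** Choose

$$\sigma=\max\{p+3,\ 3460\,C\},\qquad\tau=\frac{3456\,\sigma}g,\qquad Z=F+\tau(F+P)-3458\,U.$$

Since $\delta^2b$ and $\delta^2g$ tend to infinity with $\Lambda$, we can choose $C_p$ so that $\Lambda\ge C_p$ implies

$$\tau\le1,\qquad\frac{6914\,\sigma}b+\sigma\tau\le\frac{\delta^2}4.$$

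By Lemma A.4 and $V\le F+X$,

$$\mathcal LZ\ge\frac{\delta^2}2P+3\sigma F-3457\,\sigma X-o(1)\|Y\|^2.$$

Also $\sigma Z\le2\sigma F+\sigma\tau P-3458\,\sigma U$. Subtracting, and recalling that $X=U+2P/b$, we get

$$\mathcal LZ-\sigma Z\ge\sigma F+\sigma U+\frac{\delta^2}4P-o(1)\|Y\|^2.$$

Fix $N$ so large that the right side is at least $\delta^2\|Y\|^2/8$. By (15), for all sufficiently large $t$, while the process is alive,

$$\mathbb E_tZ_t\ge\Big(1+\frac\sigma t\Big)Z_{t-1}+\frac{\delta^2}{16t}\|Y_{t-1}\|^2. \tag{18}$$

It remains to start the process with $Z>0$. Let $e$ be the unit vector at the top root. At a large time $t_0$, add $-\langle e,\theta\rangle$ to one example. Before that time, $\theta_t=z_t=0$. At that time, $\|\theta_{t_0}\|\le1/(Nt_0)$.

With positive probability, the buffer during task $t_0$ has distinct labels and no slot is overwritten after that task. On this event, (3) gives

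$$Y_{t_0}=\frac\alpha Ne+\alpha(A-H)\theta_{t_0}=\frac\alpha N\big(e+O(\kappa/t_0)\big).$$

The top root is free, so $Z_{t_0}>0$ if $t_0$ is large. The perturbed example is never stored, so Section A.3 applies at all later times.

Condition on this event and start the killed process at $t_0$. By (18), $\mathbb EZ_t\ge(1+\sigma/t)\mathbb EZ_{t-1}$, and hence $\mathbb EZ_t=\Omega(t^\sigma)$. Since $Z_t\le2\|Y_t\|^2$, equation (10) gives $\mathbb E\|\theta_t\|^2=\Omega(t^{\sigma-2})$. Removing the conditioning costs a constant factor. As $\sigma-2>p$ and $\|\theta_t^*\|\le1$, the stated growth follows.

Finally, fix $T$. The targets $\theta_t^*$ and all possible values of $\theta_t$, for $t\le T$, span a finite-dimensional subspace. Restrict every loss to this subspace. This preserves the assumptions of Section 2.1 and the targets. By induction in (2)–(3), each $z_t$ is replaced by its orthogonal projection, and each $\theta_t$ is unchanged. ∎

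**Proof of Remark 3.6.** Use the same construction. For $t>t_0$, let

$$\zeta_t=t\theta_t-\bar A_t^{-1}Y_{t-1}$$

be the scaled optimization error. The update of $Y$ in (10) acquires the extra term $\alpha(A_t-\bar A_t)\zeta_t$. This term is $O(\|\zeta_t\|/t)$ if no slot is overwritten. Otherwise it is $O(\|\zeta_t\|)$, and this case has probability at most $M/t$. So (18) holds with an additional error $O\big((\|Y\|\|\zeta_t\|+\|\zeta_t\|^2)/t\big)$.

Each gradient step contracts the distance to the current minimizer by at least the factor $1-\eta$. Thus

$$\|\zeta_{t+1}\|\le(1-\eta)\big\|(t+1)\theta_t-\bar A_{t+1}^{-1}Y_t\big\|.$$

The vector on the right is $\zeta_t+O((\|Y\|+\|\zeta_t\|)/t)$ if no slot is overwritten, and it is always $O(\|Y\|+\|\zeta_t\|)$. Hence

$$\mathbb E_t\|\zeta_{t+1}\|^2\le(1-\eta)\|\zeta_t\|^2+O\big((\|Y\|^2+\|\zeta_t\|^2)/t\big).$$

Let $Z_t'=Z_t-K\|\zeta_{t+1}\|^2/(t+1)$ while the process is alive, and $Z_t'=0$ afterwards. The bounds above give

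$$t\Big[\mathbb E_tZ_t'-\Big(1+\frac\sigma t\Big)Z_{t-1}'\Big]\ge\frac{\delta^2}{16}\|Y\|^2+K\eta\|\zeta_t\|^2-O\big(\|Y\|\|\zeta_t\|+\|\zeta_t\|^2\big)-O\Big(\frac{K(\|Y\|^2+\|\zeta_t\|^2)}t\Big).$$

The right side is nonnegative if we choose first $K$ and then $t_0$ large enough.

We still have $\|\theta_{t_0}\|\le1/(Nt_0)$. So the estimate for $Y_{t_0}$ is unchanged, and $\zeta_{t_0+1}=O(1/N)$. Thus $Z'_{t_0}>0$ for large $t_0$. Since $Z_t'\le2\|Y_t\|^2$ and $\|Y_{t-1}\|\le\kappa(t\|\theta_t\|+\|\zeta_t\|)$, it remains only to control $\zeta_t$.

The preceding drift inequality gives $\mathbb EZ_t'=\Omega(t^\sigma)$. Let $y_t$ and $r_t$ be the expectations of $\|Y_{t-1}\|^2$ and $\|\zeta_t\|^2$ conditioned on the starting event, without killing. Then $y_t=\Omega(t^\sigma)$, and $y_t$ is nondecreasing because $Y$ is a martingale. For large $t$ we have $r_{t+1}\le(1-\eta/2)r_t+O(y_t/t)$, so $r_t/y_t\to0$. Therefore $\mathbb E\|\theta_t\|^2=\Omega(t^{\sigma-2})$, as before. ∎

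### A.5 Proof of Theorem 4.1

Fix $d$ with $\omega\triangleq\log(1+d)\ge240000$, and let $b=d/\alpha\le\lambda/2$.

Each task has $n=1000M\cdot2^d$ examples of the form (9). For each $u\in\{\pm d^{-1/2}\}^d$ there is one *marked* example with feature vector $\sqrt{Mb}\,u$, so that $B_u=b\,uu^\top$. All other examples are *blank*, with zero features. Thus $\alpha H=(\alpha+10^{-3})I$.

All responses are zero, except that one marked example of the first task has response $1/\sqrt{Mb}$. With probability $1-M/n\ge0.99$, this example is not in the buffer after the first task. We condition on this event. Then $Y_1=\alpha A_1\theta_1\ne0$, and (10) holds for all $t\ge2$. By Lemma A.2, $Y_t$ never vanishes.

Let $m$ be the number of marked examples in the buffer. We first bound the change of $\log\|Y\|$ under the map $Y\mapsto Y+\Delta_{jx}$.

- **A blank replaces a blank.** There is no change.
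- **A marked example enters when $m=0$.** The map is $I+d\,uu^\top$, which never decreases the norm. We have $\mathbb E\langle u,Y\rangle^2=\|Y\|^2/d$ and $\mathbb E\langle u,Y\rangle^4\le3\|Y\|^4/d^2$. By the Paley–Zygmund inequality, $\langle u,Y\rangle^2\ge\|Y\|^2/(2d)$ with probability at least $1/12$. So the expected gain is at least $\frac1{24}\log(1+d/2)\ge\omega/30$.
- **A blank replaces the only marked example.** The map is $I-\frac{\alpha b}{1+b}uu^\top$. Since $\alpha\le1/2$, the loss is at most $\log2$.
- **Any other replacement.** Since $\alpha\|B_x-B_j\|\le d$, Lemma A.2 bounds the loss by $\omega$.

Define

$$\Xi=\log\|Y\|-\omega\,\varphi(m),\qquad\varphi(0)=0,\qquad\varphi(m)=\tfrac1{60}+2(m-1)\ \text{ for }m\ge1.$$

Say that an event has *rate* $c$ if its conditional probability at step $t$ is $c/t+O(t^{-2})$. Marked examples enter at rate $10^{-3}$. If $m\ge1$, blanks replace marked examples at rate at least $1/2$.

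If $m=0$, replacements therefore increase $\Xi$ at an expected rate of at least

$$10^{-3}\Big(\frac\omega{30}-\frac\omega{60}\Big)=\frac\omega{60000}.$$

If $m\ge1$, a blank replacing a marked example increases $\Xi$ by at least $\min\{\omega/60-\log2,\ \omega\}\ge\omega/100$. An entering marked example decreases it by at most $3\omega$. The expected rate of increase is then at least

$$\frac\omega{200}-\frac{3\omega}{1000}=\frac\omega{500}.$$

If no slot is overwritten, then $Y_t=Y+\frac\alpha t(I-HA^{-1})Y+O(\|Y\|/t^2)$. Since $\alpha(I-HA^{-1})\succeq-10^{-3}I$, this decreases $\Xi$ by at most $1/t+O(t^{-2})$. Altogether, Lemma A.2 gives

$$\mathbb E_t\Xi_t-\Xi_{t-1}\ge\frac1t\Big(\frac\omega{60000}-1\Big)-O(t^{-2})\ge\frac3t-O(t^{-2}).$$

The increments of $\Xi$ are bounded, and they are $O(1/t)$ outside an event of conditional probability $O(1/t)$. Their conditional variances are thus $O(1/t)$. Since $\sum_{t\ge2}1/(t\log^2t)<\infty$, the martingale convergence theorem and Kronecker's lemma show that the martingale part of $\Xi_t$ is $o(\log t)$ almost surely.

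Hence $\log\|Y_t\|\ge\Xi_t\ge(3-o(1))\log t$ almost surely. By (10), $\|\theta_t\|\ge t^{2-o(1)}$. Since $\|\theta_t^*\|\le1$, the theorem follows. ∎
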